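# Sampling Contractive Mean-Field Equilibria: Sublinear Query Complexity and a $\sqrt d$ Lower Bound for General Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the cost of sampling the stationary law of a McKean–Vlasov diffusion on $\mathbb R^d$ depends on the dimension. The drift is the average of a pairwise kernel that is Lipschitz and strongly monotone, with bounded condition number. For every $\delta>0$, we reach Wasserstein error $\varepsilon$ with $O((\sqrt d/\varepsilon)^{3/2+\delta})$ evaluations of the kernel. This covers smooth, strongly convex pairwise energies with no weak interaction condition, and it costs less than one gradient of the usual particle system. For weak interactions, a variant queries the kernel at only $O((\sqrt d/\varepsilon)^{1+\delta})$ distinct points. Conversely, over general kernels every algorithm needs $\Omega(\sqrt d)$ points at constant accuracy, however weak the interaction. The optimal number of points for general weakly interacting kernels is therefore $d^{1/2+o(1)}$. The hard kernels are non-reciprocal, so the lower bound does not apply to the subclass arising from pairwise energies.

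## 1 Introduction

Many equilibrium problems for large interacting populations lead to the stationary law $\pi$ of a McKean–Vlasov equation
$$
dX_t=b(X_t,\pi_t)\,dt+\sigma\,dB_t,\qquad \pi_t=\operatorname{law}(X_t),\qquad b(x,\mu):=\int b(x,y)\,\mu(dy). \tag{MV}
$$
The main example is the gradient kernel
$$
b(x,y)=-\nabla V(x)-\nabla W(x-y),\qquad W\text{ even}, \tag{grad}
$$
for which $\pi$ minimizes an entropy-regularized pairwise energy.

Kook, Zhang, Chewi, Erdogdu and Li [KZC+24] sample from $\pi$ in the case (grad) by running a log-concave sampler on the $N$-particle Gibbs measure. Under weak interaction, $N\approx\sqrt d/\varepsilon$ particles suffice, and a Gaussian example shows that this particle approximation needs that many. Their best bounds in the dimension are $\widetilde O(d^{5/6}/\varepsilon^{5/3})$ calls to $\nabla V$ and $\widetilde O(d^{4/3}/\varepsilon^{8/3})$ calls to $\nabla W$. They leave general kernels as an open direction.

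Without interaction, $d^{o(1)}$ queries are now known to suffice for well-conditioned log-concave targets at constant total variation error [OAI26]. The particle approximation has therefore become the bottleneck. Whatever sampler is used, a single gradient of the $N$-particle potential costs $N^2\approx d/\varepsilon^2$ evaluations.

This raises two questions. **(1)** Can $\pi$ be sampled with a number of kernel evaluations sublinear in $d$? **(2)** Is the $\sqrt d$ an artifact of the particle approximation, or must every algorithm pay it?

We show that sublinear cost is possible, and that for general kernels the $\sqrt d$ is unavoidable. The algorithms rest on the following observation. An average of $N$ centered terms of size $s$ fluctuates by $s/\sqrt N$. If each term is a Lipschitz function of its own Gaussian noise, however, adding this average to a drift changes the *law* of the diffusion by only about $s/N$. Most of the $\sqrt d/\varepsilon$ particles can thus be simulated crudely, and only a few need to be accurate.

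### 1.1 Contributions and Organization

**Upper bounds.** Let $n=\sqrt d/\varepsilon$. For Lipschitz, strongly monotone kernels with bounded condition number, Theorem 6 uses $O(n^{3/2+\delta})$ evaluations. To our knowledge, this is the first bound sublinear in $d$, even for (grad). Under weak interaction, Theorem 7 uses $O(n^{1+\delta})$ distinct points. For particle methods, points correspond to particle updates, the measure by which [KZC+24] compare algorithms. Neither theorem needs a gradient structure or higher derivatives.

**Lower bound.** Theorem 8 shows that $\Omega(\sqrt d)$ points are needed at constant Wasserstein or total variation error. The hard kernels have the form $b(x,y)=-x+G(y)$, where the Lipschitz constant of $G$ is any fixed small number. Their stationary laws are Gaussians with identity covariance.

Section 2 gives the assumptions, §3 the ingredients, and §4 the algorithm and main theorems. All proofs are in Appendices A–C.

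### 1.2 Related Work

**Propagation of chaos and sampling.** The sharp $1/N$ rate is due to Lacker [Lac23], and its uniform-in-time form to [LL23]. See [AL26, Zha26] for extensions. We borrow Lacker's idea of bounding a conditional drift by an entropy. The sampling guarantees closest to ours are [BS23, KZC+24]. Random batches [JLL20] and thinning [CKB+26] reduce the cost of a particle step, and [FPB26] studies corrections of the finite-particle bias. The stochastic-gradient sampler of [CCDR26] pays for the total variance of the gradient noise, which here is of order $d$.

**Multilevel methods.** Multilevel Monte Carlo was applied to McKean–Vlasov equations in [HT18, STT19]. We take from the multilevel Picard method [HKN22] the device of evaluating each level of a telescoping drift along its own copy of the path. Treating a particle system as a map of an additive forcing goes back to [Tan84]. Our random evaluation times are a delayed form of the randomized midpoint rule [SL19]. The cited multilevel methods control mean-square errors on a finite horizon. We need the smaller error in law, with explicit dimension dependence, over a mixing time.

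**Lower bounds.** Our use of rotation invariance against adaptive queries is standard; see [CdDPL+24]. The obstruction, noise of unknown covariance that cannot be cancelled, is related to sample amplification [AGSV20].

## 2 Background and Notation

We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm, $\|X\|=(\mathbb E|X|^2)^{1/2}$, and $\operatorname{avg}_{j\in I}$ for a uniform average. Fix $\alpha,\beta,\sigma>0$ and let $\kappa=\beta/\alpha$.

**Assumption 1 (Smoothness).** We have $|b(x,y)-b(x',y')|\le\beta(|x-x'|+|y-y'|)$ and $|b(0,0)|\le\beta\sigma\sqrt{d/\alpha}$.

**Assumption 2 (Monotonicity).** Whenever $(X,X')$ and $(Y,Y')$ are i.i.d. square-integrable pairs,
$$\mathbb E\langle b(X,Y)-b(X',Y'),X-X'\rangle\le-\alpha\|X-X'\|^2.$$

**Assumption 3 (Weak interaction).** For some $\beta_0\ge 0$, the kernel is $\beta_0$-Lipschitz in $y$, and
$$\langle b(x,y)-b(x',y),x-x'\rangle\le-(\alpha+\beta_0)|x-x'|^2.$$

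The bound on $b(0,0)$ says that the origin is a reasonable starting point. Assumption 3 implies Assumption 2. Under Assumptions 1 and 2, synchronous coupling shows that (MV) contracts in $\mathcal W_2$, so it has a unique stationary law $\pi$ with finite second moment.

Applying Assumption 2 to pairs with law $(1-t)\delta_{(y,y)}+t\delta_{(x,x')}$ and letting $t\to0$ gives
$$\langle b(x,y)-b(x',y),x-x'\rangle\le-\alpha|x-x'|^2. \tag{2.1}$$
In particular $\kappa\ge1$.

**Cost.** An algorithm knows $\alpha,\beta,\sigma$ and queries $b(x,y)$ adaptively. Each query is one *evaluation*. The number of *points* is the number of distinct vectors that occur as $x$ or $y$. Both counts are worst-case over runs.

**Conventions.** In §3, Algorithm 1 and Appendices A–B, we rescale time and space so that $\alpha=\sigma=1$ and $\beta=\kappa$. We fix an even integer $K\ge2$, integers $M,T\ge2$, and
$$\theta=1/\lceil24\kappa^2\rceil.$$
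All times lie in $[0,T]$. The notation $\lesssim$ hides a factor $(\kappa T)^{C(K)}$, which depends on neither $d$ nor $M$.

## 3 Technical Ingredients

We need a stable way to refine a particle system, a supply of approximate trajectories, and a bound on the effect of centered noise. The proofs for this section are in Appendix A.

### 3.1 Stable Refinement

A particle $i$ carries a Brownian motion $B^i$ and paths $X^i=(X^{1,i},X^{2,i},\dots)$, called its *levels*. We set $X^{0,i}=0$.

At time $t$, a particle sees the others at time $[t]$. In *synchronous mode*, $[t]=t$. In *lagged mode*, which we use only under Assumption 3, $[t]=\theta\lfloor t/\theta\rfloor$. Define
$$\Delta^m_t(x,y)=b(x^m_t,y^m_{[t]})-\mathbf 1_{m>1}\,b(x^{m-1}_t,y^{m-1}_{[t]}).$$

Suppose the levels below $l$ have been built. Take deterministic probability weights $w^1(t),\dots,w^l(t)$ on the particles, with $w^l$ uniform on a fixed set $I$. Take also a *clock* $\tau$ with $(t-2\theta)\vee0\le\tau(t)\le t$. The *refinement* defines level $l$ by
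$$
X^{l,i}_t=B^i_t+\int_0^tf^{l,i}(\tau(s))\,ds,\qquad f^{l,i}(t)=\sum_{m=1}^l\sum_jw^m_j(t)\,\Delta^m_t(X^i,X^j). \tag{3.1}
$$
This is a closed system for $i\in I$. Other particles follow the same equation passively. The *clock error* is
$$S^{l,i}_t=\int_0^t\big(f^{l,i}(\tau(s))-f^{l,i}(s)\big)\,ds.$$

Summation by parts gives
$$
f^{l,i}(t)=\operatorname*{avg}_{j\in I}b(X^{l,i}_t,X^{l,j}_{[t]})+\sum_{m=1}^{l-1}\sum_j(w^m_j-w^{m+1}_j)(t)\,b(X^{m,i}_t,X^{m,j}_{[t]}). \tag{3.2}
$$
The signed weights act only on paths that are already known. The new level is an ordinary particle system with an additive forcing, so it inherits the stability of (MV).

**Lemma 1 (Stability).** *Let $x^i,\tilde x^i$ be two families of continuous paths, indexed by a set containing $I$, with*
$$\tilde x^i_t-x^i_t=r^i_t+\int_0^t\operatorname*{avg}_{j\in I}\Big(b(\tilde x^i_{\tau(s)},\tilde x^j_{[\tau(s)]})-b(x^i_{\tau(s)},x^j_{[\tau(s)]})\Big)ds,\qquad r^i_0=0.$$
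*One index $j\in I$ may be exempt from this equation, provided $\tilde x^j=x^j$; we then put $r^j=0$. Then*
$$\sup_t|\tilde x^i_t-x^i_t|\lesssim\sup_t|r^i_t|+\sup_t\Big(\operatorname*{avg}_{j\in I}|r^j_t|^2\Big)^{1/2}.$$
*For random paths, the same holds with $\|\cdot\|$ in place of $|\cdot|$.*

**Lemma 2 (A priori bounds).** *Consider a system built by refinements with fixed clocks and at most $K+1$ levels. Each $X^{l,i}_t$ and $f^{l,i}(t)$ is a function of the Brownian paths on $[0,t]$, with Lipschitz constant $\lesssim1$ for the norm $\max_j\sup_{s\le t}|B^j_s|$. Moreover,*
$$\|X^{l,i}_t\|+\|f^{l,i}(t)\|\lesssim\sqrt d,\qquad\|X^{l,i}_t-X^{l,i}_s\|\lesssim\sqrt{d|t-s|}.$$

### 3.2 Approximate Trajectories at Monte Carlo Cost

This subsection uses synchronous mode. Let $\bar X^i$ solve (MV) from the origin, driven by $B^i$.

**Lemma 3 (Strong error).** *In a refinement of level $l$, suppose the $B^j$ are independent and $\int_0^Tw^1_j\le Tp_0$ for every $j$. Suppose also that, for each $1\le m<l$:*

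1. *$\sup_t\|X^{m,j}_t-\bar X^j_t\|\le e_m$ for all particles carrying level $m$;*
2. *$\sum_j(w^m_j-w^{m+1}_j)(t)\operatorname{law}(X^{m,j}_t)=0$ for all $t$;*
3. *these particles split into classes $\mathcal C$ such that the families $(X^{m,j},B^j)_{j\in\mathcal C}$ are independent, and $\int_0^T\sum_{j\in\mathcal C}(w^m_j+w^{m+1}_j)\le2Tp_m$.*

*Then every refined particle satisfies*
$$\sup_t\|X^{l,i}_t-\bar X^i_t\|\lesssim\sqrt{dp_0}+\sum_{m=1}^{l-1}e_m\sqrt{p_m}+\max_{j\in I\cup\{i\}}\sup_t\|S^{l,j}_t\|.$$

We apply this to nested *blocks*. A block of level $0$ is one particle. A block of level $l$ consists of $M^2$ independent blocks of level $l-1$. Its $r$-th *member*, for $r\le M^2$, is the $r$-th member of its $r$-th sub-block, or that sub-block's only particle when $l=1$.

The members receive level $l$ through (3.1), with the following choices.

- The weight $w^l$ is uniform on the members.
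- For $1\le m<l$, the $M^{2(l-m)}$ sub-blocks of level $m$ take turns over equal consecutive intervals covering $[0,T]$. The weight $w^m(t)$ is uniform on the members of the current one.
- The clock rounds down to a multiple of $\theta M^{-2l}$.

**Corollary 4.** *For $l\le K$, a block of level $l$ costs $\lesssim M^{2l+4}$ evaluations, and its members satisfy $\sup_t\|X^{l,i}_t-\bar X^i_t\|\lesssim\sqrt d\,M^{-l}$.*

### 3.3 Bias Control via Second-Order Errors

The next lemma allows a large drift error, provided it is small when tested against smooth gradients.

**Lemma 5 (Error in law).** *Let $dX_t=f_t\,dt+dB_t$ and $d\tilde X_t=c_t(\tilde X_t)\,dt+dB_t$, both started at $0$, with $f$ adapted and bounded in $L^2$. Suppose that $c_t$ is $\kappa$-Lipschitz, piecewise continuous in $t$, bounded at the origin, and satisfies $\langle c_t(x)-c_t(x'),x-x'\rangle\le0$. Suppose that*
$$\big|\mathbb E\langle\nabla\varphi(X_t),f_t-c_t(X_t)\rangle\big|\le\eta\,\big(\|\nabla\varphi(X_t)\|+\|\nabla^2\varphi(X_t)\|\big) \tag{3.3}$$
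*for all $t$ and all $\varphi\in C^2$ with bounded first and second derivatives. Then $\mathcal W_2(\operatorname{law}X_t,\operatorname{law}\tilde X_t)\lesssim\eta$ for all $t$.*

## 4 Sampling from the Mean-Field Equilibrium

The algorithm has a parameter $k\in\{0,K/2\}$. Levels up to $k$ are built separately for each particle. Higher levels are built jointly.

For $l>k$, let $h_l=\theta M^{-l}$, and draw i.i.d. uniform variables $U_{l,r}\in[0,1]$, shared by all particles. Define
$$\tau_l(t)=0\ \text{ on }[0,h_l),\qquad\tau_l(t)=(r-1+U_{l,r})h_l\ \text{ on }[rh_l,(r+1)h_l),\quad r\ge1.$$

> **Algorithm 1: Sampling by successive refinement**
>
> 1. Take disjoint pools $I_1,\dots,I_K$ of sizes $N_m=M^{K+1-m}$, and one further particle $0$.
> 2. Give each particle an independent *seed* $Z_i$. If $k=0$, the seed is its Brownian motion. If $k=K/2$, the particle is the first member of its own block of level $k$, which supplies its levels $1,\dots,k$. The seed then consists of all Brownian motions of that block.
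> 3. For $m>k$, let $w^m$ be uniform on $I_m$. For $m\le k$, split $I_m$ into groups of size $M^k$, which take turns over equal consecutive intervals covering $[0,T]$. Let $w^m(t)$ be uniform on the current group.
> 4. For $l=k+1,\dots,K$, apply (3.1) with clock $\tau_l$ to the particles in $I_l\cup\dots\cup I_K\cup\{0\}$.
> 5. Output $X^{K,0}_T$.

Only the first $m$ levels of a particle in $I_m$ are computed. All drifts are explicit and piecewise constant, and each Brownian motion is needed at finitely many times. We write $\hat\pi$ for the law of the output in the original units.

**Theorem 6 (Sublinear query complexity).** *For each $\delta>0$ there is $C=C(\delta)$ with the following property. Under Assumptions 1 and 2, for $0<\varepsilon\le\sqrt d$, Algorithm 1 in synchronous mode with $k=K/2$ and suitable $K,M,T$ achieves $\frac{\sqrt\alpha}{\sigma}\mathcal W_2(\hat\pi,\pi)\le\varepsilon$ with at most*
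$$C\kappa^C(\sqrt d/\varepsilon)^{3/2+\delta}\quad\text{evaluations}.$$

**Theorem 7 (Number of points).** *For each $\delta>0$ there is $C=C(\delta)$ with the following property. Under Assumptions 1 and 3, for $0<\varepsilon\le\sqrt d$, Algorithm 1 in lagged mode with $k=0$ and suitable $K,M,T$ achieves the same accuracy with at most*
$$C\kappa^C(\sqrt d/\varepsilon)^{1+\delta}\quad\text{points}.$$

**Theorem 8 (Lower bound).** *There is a universal $c>0$ with the following property. Let $0<\lambda\le1/2$ and $\sigma=\sqrt2$. Consider the kernels $b(x,y)=-x+G(y)$, where $G$ is $\lambda$-Lipschitz and $|G(0)|\le\lambda\sqrt d$. Suppose a randomized adaptive algorithm uses at most $Q$ points and has output law $\hat\pi$.*

1. *If $\mathcal W_2(\hat\pi,\pi)\le\varepsilon$ for every such kernel, then $Q+1\ge c\lambda^2\sqrt d/(1+\varepsilon)$.*
2. *If $\mathsf{TV}(\hat\pi,\pi)\le1/2$ for every such kernel, then $Q+1\ge c\lambda^2\sqrt d$.*

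These kernels satisfy Assumptions 1 and 3 with $\alpha=1/2$ and $\beta=1$. Hence, under those assumptions and for fixed $\kappa\ge2$ and $\varepsilon$, **the optimal number of points is $d^{1/2+o(1)}$**. The optimal number of evaluations lies between $\Omega(d^{1/2})$ and $d^{3/4+o(1)}$.

| Result | Assumptions | Points | Evaluations |
|---|---|---|---|
| [KZC+24], ULMC$^+$ | (grad), strongly convex | $n^{8/3}$ | $n^{14/3}$ |
| [KZC+24], ULMC$^+$ | the same, weak interaction | $n^{5/3}$ | $n^{8/3}$ |
| Theorem 6 | 1, 2 | $n^{3/2+\delta}$ | $n^{3/2+\delta}$ |
| Theorem 7 | 1, 3 | $n^{1+\delta}$ | $n^{2+2\delta}$ |
| Theorem 8 (lower bound) | 1, 3 | $\sqrt d/(1+\varepsilon)$ | $\sqrt d/(1+\varepsilon)$ |

*Table 1. Costs at fixed $\kappa$, with $n=\sqrt d/\varepsilon$ and logarithms omitted.*

**Example 9 (Pairwise energies).** In (grad), let $V,W$ be $\beta_V,\beta_W$-smooth and $\alpha_V,\alpha_W$-convex, and take $\beta=\beta_V+\beta_W$. Since $\nabla W$ is odd, symmetrization gives
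$$\mathbb E\langle\nabla W(X-Y)-\nabla W(X'-Y'),X-X'\rangle\ge\alpha_W\|X-X'-\mathbb E(X-X')\|^2.$$
So Assumption 2 holds when $\alpha=\alpha_V+\min(\alpha_W,0)>0$, which is the convexity condition of [KZC+24]. Assumption 3 holds, with $\alpha=\alpha_V+\alpha_W-\beta_W$, when this number is positive. An evaluation is one call to each of $\nabla V$ and $\nabla W$, and the number of points bounds the number of distinct calls to $\nabla V$.

**Limitations.** The kernels in Theorem 8 are not of the form (grad), and we prove no lower bound for that subclass. Theorems 6 and 7 use different settings of the algorithm. The power of $\kappa$ in our bounds grows as $\delta$ decreases. We do not claim that the dependence on $\varepsilon$ is optimal as $\varepsilon\to0$.

## 5 Conclusion

For well-conditioned, strongly monotone kernels, a mean-field equilibrium can be sampled for less than the cost of one step of its particle approximation. For general kernels, the $\sqrt d$ in the number of particles is an obstruction for every algorithm.

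Two problems remain. The first is to close the gap between the exponents $1/2$ and $3/4$ for evaluations. The second is to decide whether the symmetry of (grad) allows an exponent below $1/2$.

## Appendix A. Proofs of the Technical Ingredients

### A.1 Stability

**Lemma 10.** *Let $H$ be a Hilbert space. Let $D_s:H\times H\to H$ be $\kappa$-Lipschitz in each argument, with $D_s(0,0)=0$ and $\langle D_s(v,v),v\rangle\le-|v|^2$. Let $a(s),a'(s)\in[(s-3\theta)\vee0,s]$. If $e,r$ are continuous and*
$$e_t=e_0+r_t+\int_0^tD_s(e_{a(s)},e_{a'(s)})\,ds,$$
*then $|e_t|\le \exp(-t/4)|e_0|+6\kappa\sup_s|r_s|$.*

**Proof.** Put $v=e-r$, $R=\sup|r|$, and $V_t=\sup_{(t-6\theta)\vee 0\le s\le t}|v_s|$. For $s\in[t-3\theta,t]$ we have $|\dot v_s|\le2\kappa(R+V_t)$. So $e_{a(t)}$ and $e_{a'(t)}$ are within $R+6\kappa\theta(R+V_t)$ of $v_t$. Comparing $\dot v_t$ with $D_t(v_t,v_t)$ and using $12\kappa^2\theta\le1/2$, we get almost everywhere
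$$\tfrac{d}{dt}|v_t|\le-|v_t|+\tfrac12V_t+\tfrac52\kappa R.$$
The function $\psi(t)=\exp(-t/4)|e_0|+5\kappa R$ satisfies the reverse inequality, because $\frac12\exp(6\theta/4)\le\frac34$.

Let $\Phi=\sup_t(|v_t|-\psi(t))_+$. Then $(|v|-\psi)'\le-(|v|-\psi)+\Phi/2$ and $|v_0|\le\psi(0)$. It follows that $\Phi\le\Phi/2$, so $|v|\le\psi$. ∎

**Proof of Lemma 1.** First apply Lemma 10 on $(\mathbb R^d)^I$, with the averaged Euclidean norm and
$$D_s(v,v')_i=\operatorname*{avg}_{j\in I}\Big(b(x^i_{\tau(s)}+v_i,\,x^j_{[\tau(s)]}+v'_j)-b(x^i_{\tau(s)},x^j_{[\tau(s)]})\Big).$$
The Lipschitz bounds follow from Assumption 1. In synchronous mode, the inequality $\langle D_s(v,v),v\rangle\le-|v|^2$ is Assumption 2 for an empirical measure. In lagged mode, Assumption 3 bounds the left side by $-(1+\beta_0)|v|^2+\beta_0|v|^2$. If an index $j$ is exempt, restrict and project $D_s$ to the subspace $\{v_j=0\}$.

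This bounds the averaged difference over $I$. Now fix one index $i$, and absorb the effect of the differences in the second argument of $b$ into $r^i$. Lemma 10 on $\mathbb R^d$, together with (2.1), gives the claim. For random paths, use the corresponding $L^2$ spaces. ∎

**Proof of Lemma 2.** We use induction on $l$. In (3.2), the signed weights have total mass at most $2l$.

To compare two choices of Brownian paths, apply Lemma 1 on $[0,t]$. Here $r^i$ is the change in $B^i$ plus the integrated change in the terms with $m<l$. To bound moments, compare with the zero paths. Now $r^i$ consists of $B^i$, the term $t\,b(0,0)$, and the integrated terms with $m<l$, each of norm $\lesssim\sqrt d$.

The claims for $f^{l,i}$ follow from Assumption 1, and the increment bound follows from (3.1). ∎

### A.2 Strong Error

**Proof of Lemma 3.** Write $\pi_t=\operatorname{law}(\bar X^i_t)$. Lemma 10 in $L^2$ gives $\|\bar X^i_t\|\lesssim\sqrt d$. Put
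$$G^m_{ij}(t)=b(X^{m,i}_t,X^{m,j}_t)-b(\bar X^i_t,\bar X^j_t).$$
Suppressing time, (3.2) gives
$$
f^{l,i}-b(\bar X^i,\pi_t)=\operatorname*{avg}_{j\in I}G^l_{ij}+\sum_{m=1}^{l-1}\sum_j(w^m_j-w^{m+1}_j)G^m_{ij}+\sum_jw^1_j\big(b(\bar X^i,\bar X^j)-b(\bar X^i,\pi_t)\big).
$$
By hypothesis 2, the $m$-th sum is unchanged if we subtract $b(X^{m,i},\operatorname{law}X^{m,j})-b(\bar X^i,\pi_t)$ from $G^m_{ij}$. The resulting terms have norm $\lesssim e_m$.

Integrate in time and group the terms by class. Conditionally on the class of $i$, the contributions of the other classes are independent and centered. Each class has integrated weight at most $2Tp_m$, and these weights sum to $2T$. The other classes therefore contribute $\lesssim e_m\sqrt{p_m}$ in total. The class of $i$ contributes $\lesssim e_m\min(p_m,1)\le e_m\sqrt{p_m}$.

The same argument, with single particles as classes, bounds the integral of the last sum by $\lesssim\sqrt{dp_0}$. Finally, apply Lemma 1 to $X^{l,i}$ and $\bar X^i$ with the identity clock, taking $r^i$ to be these integrals plus $S^{l,i}$. ∎

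**Proof of Corollary 4.** Use the sub-blocks of level $m$ as classes, so that $p_m=M^{-2(l-m)}$ for $0\le m<l$. The law of $X^{m,j}$ depends only on the position of $j$ among the members of its block of level $m$. Each position occurs exactly once among the members of a block of level $m+1$. This proves hypothesis 2.

The weights are constant on each clock step, so Lemma 2 gives $\|S^{l,i}_t\|\lesssim\sqrt d\,M^{-l}$. Lemma 3 and induction give the error bound.

For the cost, there are $M^{2(l-m)}$ sub-blocks of level $m$. Each refines $M^2$ members over $(T/\theta)M^{2m}$ steps, with at most $2mM^2$ evaluations per member and step. ∎

### A.3 Error in Law

**Proof of Lemma 5.** Mollifying $c_t$ in space preserves its properties and changes it uniformly by an arbitrarily small amount. We may therefore assume that it is smooth with bounded derivatives.

Let $P_{s,r}$ be the transition operators of $\tilde X$. The Jacobian of its flow has operator norm at most $1$. Differentiating the flow, and using the Bismut–Elworthy–Li formula [EL94], we obtain
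$$|\nabla P_{s,r}g|^2\le P_{s,r}|\nabla g|^2,\qquad|\nabla P_{s,r}g|^2\le\frac{P_{s,r}|g|^2}{r-s}.$$
Summing over coordinates extends the second inequality to vector-valued $g$.

Fix $t$ and $\varphi\in C_c^\infty$, and set $u_s=P_{s,t}\varphi$. Differentiating the backward equation gives
$$\nabla u_s=P_{s,t}\nabla\varphi+\int_s^tP_{s,r}\big((Dc_r)^{\mathsf T}\nabla u_r\big)\,dr.$$
The two inequalities above then yield
$$|\nabla u_s|+|\nabla^2u_s|\le a(s)\,(P_{s,t}|\nabla\varphi|^2)^{1/2},\qquad a(s)=1+(t-s)^{-1/2}+2\kappa\sqrt T.$$

The curve $\mu_s=\operatorname{law}(X_s)P_{s,t}$ joins $\operatorname{law}\tilde X_t$ to $\operatorname{law}X_t$. By Itô's formula and (3.3),
$$\Big|\frac d{ds}\int\varphi\,d\mu_s\Big|=\big|\mathbb E\langle\nabla u_s(X_s),f_s-c_s(X_s)\rangle\big|\le\eta\,a(s)\,\|\nabla\varphi\|_{L^2(\mu_s)}.$$
By Riesz representation, $\mu_s$ solves a continuity equation whose velocity has $L^2(\mu_s)$ norm at most $\eta\,a(s)$. The integral of this norm bounds $\mathcal W_2(\mu_0,\mu_t)$ [AGS08, Theorem 8.3.1]. ∎

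## Appendix B. Sampling Guarantees

For the analysis, add a pool $I_{K+1}$ of size $N_{K+1}=1$ and a level $K+1$ with clock $\tau_{K+1}(t)=t$. This does not change the lower levels. Regard every particle as carrying all levels, passively where necessary.

Let $Z$ collect the seeds of all pools, excluding $Z_0$. Let $Y(z;Z)$ denote the levels of a passive particle with seed $z$. Then $X^i=Y(Z_i;Z)$, and levels up to $k$ depend only on $z$. Put
$$I_*=\{0\}\cup I_{k+1}\cup\dots\cup I_{K+1}.$$

**We condition on the clock variables $U$ throughout**, except where $\mathbb E_U$ appears.

We use two standard facts about a finite collection $z$ of Brownian motions.

- **(G1)** If $F(z)$ is $L$-Lipschitz along Cameron–Martin shifts, then $\langle v,F\rangle$ is sub-Gaussian with variance proxy $L^2$ for every unit vector $v$. The Gaussian Poincaré inequality also gives $\|g(F)-\mathbb Eg(F)\|\le L\|Dg(F)\|$ for $g\in C^1$ with bounded derivative [Bog98].
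- **(G2)** For an adapted Cameron–Martin shift $H$, we have $\mathsf{KL}(\operatorname{law}(z+H)\,\|\operatorname{law}z)\le\frac12\mathbb E\int|\dot H|^2$ [Leh13].

### B.1 Size of the Corrections

**Lemma 11.** *There is $q=q(U)\ge\sqrt d$ with $\mathbb E_Uq^2\lesssim d$ such that*
$$\sup_t\|X^{m,i}_t-X^{m-1,i}_t\|\lesssim s_m:=qM^{1-m}$$
*whenever $i\in I_*$ and $m\le K+1$, and for every $i$ when $m\le k$.*

**Proof.** Fix $k<l\le K$, and write $f=f^{l,i}$ and $h=h_l$. Up to boundary terms of norm $\lesssim h\sqrt d$, the clock error $S^{l,i}_t$ is a partial sum of
$$\zeta_r=hf\big((r-1+U_{l,r})h\big)-\int_{(r-1)h}^{rh}f(s)\,ds.$$
On $[(r-1)h,rh)$, the function $f$ does not depend on $U_{l,r},U_{l,r+1},\dots$. Hence, given the seeds and the other clocks, the $\zeta_r$ are martingale differences.

The weights are constant on each such step, and so is $[t]$ in lagged mode. Lemma 2 thus gives $\|\zeta_r\|\lesssim h\sqrt{hd}$. By Doob's inequality,
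$$\mathbb E_U\sup_t\|S^{l,i}_t\|^2\lesssim h^2d.$$
Define
$$q=\sqrt d+\max_{k<l\le K}\ \max_{i\in I_*}\ M^l\sup_t\|S^{l,i}_t\|.$$
By exchangeability within pools, the inner maximum ranges over at most $K+2$ distinct values. So $\mathbb E_Uq^2\lesssim d$.

We now bound the differences. For $m=1$, use Lemma 2. For $2\le m\le k$, use Corollary 4.

For $m=k+1$ with $k=K/2$, apply Lemma 3 with single seeds as classes. Hypothesis 2 holds because the seeds are i.i.d., and we may take $p_r=M^{r-K}$ for $0\le r\le k$. This gives $\|X^{k+1,i}_t-\bar X^i_t\|\lesssim qM^{-k}$. Corollary 4 gives the same bound for level $k$.

For $m\ge k+2$, subtracting two instances of (3.1) gives
$$X^{m,i}_t-X^{m-1,i}_t=S^{m,i}_t-S^{m-1,i}_t+\int_0^t\operatorname*{avg}_{j\in I_m}\Delta^m_s(X^i,X^j)\,ds,$$
where $S^{K+1,i}=0$. Lemma 1 with the identity clock completes the proof. ∎

By Assumption 1, $\Delta^m_t(x,y)$ has norm $\lesssim s_m$ whenever $x$ and $y$ each have the law of one of these particles. The pool sizes were chosen so that
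$$\eta:=s_m/N_m=qM^{-K}$$
does not depend on $m$.

### B.2 Influence of One Particle

Let $Z^{(j)}$ be $Z$ with $Z_j$ replaced by an independent copy. Write $f(t;z,Z)$ for the drift of $Y^{K+1}(z;Z)$.

**Lemma 12.** *Let $j\in I_m$. For all $l$ and $t$:*

1. *For fixed $z$, the map $Z_j\mapsto Y^l_t(z;Z)$ has Cameron–Martin Lipschitz constant $\lesssim1/N_m$.*
2. *For $i\in I_*$, we have $\|Y^l_t(Z_i;Z^{(j)})-Y^l_t(Z_i;Z)\|\lesssim\eta$.*
3. *We have $\|f(t;Z_0,Z^{(j)})-f(t;Z_0,Z)\|\lesssim\eta+w^m_j(t)s_m$.*

**Proof.** Let $Z'$ differ from $Z$ only in seed $j$, and let $X'^j=Y(Z'_j;Z')$. Define
$$J(z)=\sum_{l\ge m\vee(k+1)}\int_0^Tw^m_j(\tau_l(s))\,\Big|\Delta^m_{\tau_l(s)}(Y(z;Z),X'^j)-\Delta^m_{\tau_l(s)}(Y(z;Z),X^j)\Big|\,ds,$$
and $J_*=\max_{l>k}(\operatorname{avg}_{i\in I_l}J(Z_i)^2)^{1/2}$. We claim that, pathwise,
$$\sup_t|Y^l_t(z;Z')-Y^l_t(z;Z)|\lesssim J(z)+J_*. \tag{B.1}$$

The left side vanishes for $l\le k$. For $l>k$ we use induction, changing the drift (3.1) in two stages.

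First replace the partner $X^j$ by $X'^j$, holding everything else fixed. This changes the integrated drift by at most $J(z)$.

Then change all remaining arguments. In (3.2), the terms of level below $l$ change by $\lesssim J(z)+J_*$. Indeed, levels up to $k$ do not change, and for higher levels the weights are uniform on pools, so the induction hypothesis applies. The term of level $l$ has the form in Lemma 1. If $j\in I_l$, it is the exempt index, with path $X'^{\,l,j}$ in both families. Lemma 1 now proves (B.1).

Each weight is constant on clock steps, so $\int_0^Tw^m_j(\tau_l(s))\,ds\le2T/N_m$.

If $Z'_j=Z_j+H$, Lemma 2 gives $\sup|X'^j-X^j|\lesssim|H|_{\mathrm{CM}}$. Hence $J(z)\lesssim|H|_{\mathrm{CM}}/N_m$ for every $z$, which proves part 1.

If $Z'=Z^{(j)}$ and $i\in I_*$, each of the two $\Delta^m$ terms in $J(Z_i)$ has norm $\lesssim s_m$. Hence $\|J(Z_i)\|\lesssim\eta$, which proves part 2.

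For part 3, bound the term with partner $j$ by its size, and all other terms by part 2. ∎

Let $X_t=Y^{K+1}_t(Z_0;Z)$. Write $\nu_t$ for its law and $\nu^Z_t$ for its conditional law given $Z$. The next lemma shows that $X_t$ is nearly uncorrelated with the random mean field in which it moves.

**Lemma 13.** *For all $t$,*
$$\big\|\mathbb E[b(X_t,\nu^Z_{[t]})\mid X_t]-b(X_t,\nu_{[t]})\big\|\lesssim\eta.$$

**Proof.** The case $t=0$ is trivial, so fix $t>0$. For $j\in I_m$, the weight $w^m_j$ is supported on an interval of some length $\varpi_m$, on which it equals $T/(N_m\varpi_m)$. Let $\ell_j$ be the larger of $\varpi_m$ and the distance from $t$ to this interval. The intervals partition $[0,T]$ and carry equally many particles, so
$$\operatorname*{avg}_{j\in I_m}\ell_j^{-1/2}\lesssim\frac{\varpi_m}{T}\sum_{r=1}^{T/\varpi_m}(r\varpi_m)^{-1/2}\lesssim1. \tag{B.2}$$

*Step 1: an entropy bound.* We show that
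$$\mathbb E\,\mathsf{KL}\big(\nu^Z_t\,\big\|\,\nu^{Z^{(j)}}_t\big)\lesssim\eta^2/\ell_j, \tag{B.3}$$
using coupling by change of measure as in [ATW06].

Fix $Z$ and $Z'=Z^{(j)}$. By Lemma 2, $f(s;\cdot,Z')$ is non-anticipating and $\Lambda$-Lipschitz in the uniform norm, for some $1\le\Lambda\lesssim1$. Put
$$\rho=\min\{\ell_j,1/(2\Lambda)\},\qquad t_0=(t-\rho)\vee0,\qquad e=Y^{K+1}_{t_0}(z;Z')-Y^{K+1}_{t_0}(z;Z).$$
Note that $e=0$ when $t_0=0$.

Shift the particle's own Brownian motion by a path $H$ that vanishes up to time $t_0$ and solves
$$H_s=-\frac{s-t_0}{t-t_0}\,e-\int_{t_0}^s\big(f(r;z+H,Z')-f(r;z,Z)\big)\,dr,\qquad t_0\le s\le t.$$
The right side is a contraction in $H$, so there is a unique solution, and it is adapted. By construction, $Y^{K+1}_t(z+H;Z')=Y^{K+1}_t(z;Z)$.

Let $\gamma(r)=|f(r;z,Z')-f(r;z,Z)|$. Then
$$\sup|H|\le2|e|+2\int_{t_0}^t\gamma,\qquad|\dot H_r|\le|e|/\rho+\Lambda\sup|H|+\gamma(r).$$
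Take $z=Z_0$ and average over all seeds. Lemma 12 gives
$$\mathbb E\int_{t_0}^t|\dot H|^2\lesssim\eta^2/\ell_j+s_m^2\int_{t_0}^t(w^m_j)^2.$$
The last term vanishes unless $\ell_j=\varpi_m$, in which case it is $\lesssim\eta^2/\ell_j$. Now (G2) and data processing give (B.3).

*Step 2: summing over particles.* Order the seeds in $Z$. For fixed $x$, let $F(x,Z)=b(x,\nu^Z_{[t]})$, whose mean is $b(x,\nu_{[t]})$. Decompose
$$F-\mathbb EF=\sum_jF_j,\qquad F_j=\mathbb E[F\mid Z_{\le j}]-\mathbb E[F\mid Z_{<j}].$$
For $j\in I_m$, the function $F_j$ is centered in $Z_j$. By Lemma 12, its Lipschitz constant in $Z_j$ is $\lesssim1/N_m$. So (G1) and the variational formula for entropy give
$$\big|\mathbb E[F_j(x,Z)\mid X_t=x,Z_{<j}]\big|\lesssim\frac1{N_m}\,\mathsf{KL}\big(\operatorname{law}(Z_j\mid X_t=x,Z_{<j})\,\big\|\operatorname{law}Z_j\big)^{1/2}.$$
The expectation of this divergence is the mutual information $\mathsf I(Z_j;X_t\mid Z_{<j})$. Independence of the seeds and convexity of $\mathsf{KL}$ give
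$$\mathsf I(Z_j;X_t\mid Z_{<j})\le\mathsf I(Z_j;X_t\mid Z_{-j})\le\mathbb E\,\mathsf{KL}\big(\nu^Z_t\,\big\|\,\nu^{Z^{(j)}}_t\big).$$
By (B.3) and the triangle inequality, the norm in the statement is $\lesssim\eta\sum_m\operatorname{avg}_{j\in I_m}\ell_j^{-1/2}$. Now apply (B.2). ∎

### B.3 Proof of Theorems 6 and 7

**The drift error.** Fix $t$, and define
$$g^m(z;Z)=\Delta^m_t\big(Y(Z_0;Z),Y(z;Z)\big).$$
Let $\bar g^m(Z)$ be its average over an independent seed $z$. These averages telescope:
$$\sum_{m=1}^{K+1}\bar g^m(Z)=b(X_t,\nu^Z_{[t]}).$$
For $j\in I_m$, put
$$\xi_j=g^m(Z_j;Z^{(j)})-\bar g^m(Z^{(j)}).$$
Then $\|\xi_j\|\lesssim s_m$, and $\xi_j$ is centered given $(Z_0,Z^{(j)})$.

Replacing $Z^{(j)}$ by $Z$ in $\xi_j$ changes it by $\lesssim\eta$ in $L^2$. For $m>k$ this is part 2 of Lemma 12, and for $m\le k$ there is no change. Since each $w^m(t)$ sums to one, the drift of $X$ is
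$$f(t;Z_0,Z)=b(X_t,\nu^Z_{[t]})+\sum_m\sum_{j\in I_m}w^m_j(t)\,\xi_j+R_t,\qquad\|R_t\|\lesssim\eta.$$

Let $\mathbb E_j$ integrate over $Z_j$. By part 1 of Lemma 12 and (G1),
$$
|\mathbb E\langle\nabla\varphi(X_t),\xi_j\rangle|\le\|\nabla\varphi(X_t)-\mathbb E_j\nabla\varphi(X_t)\|\,\|\xi_j\|\lesssim\frac{s_m}{N_m}\|\nabla^2\varphi(X_t)\|.
$$
Together with Lemma 13, this verifies (3.3) for $c_t=b(\cdot,\nu_{[t]})$, with a constant $\lesssim\eta$. The conditions on $c_t$ follow from Assumption 1, (2.1) and Lemma 2. Lemma 5 therefore gives
$$\sup_t\mathcal W_2(\nu_t,\tilde\nu_t)\lesssim\eta,\qquad d\tilde X_t=b(\tilde X_t,\nu_{[t]})\,dt+dB_t,\quad\tilde\nu_t=\operatorname{law}\tilde X_t. \tag{B.4}$$

**Convergence to $\pi$.** Let $X^\pi$ be a stationary solution of (MV), driven by the same Brownian motion as $\tilde X$. Stationarity and Assumptions 1–2 give
$$0\le-2\|X^\pi_0\|^2+2\kappa\sqrt d\,\|X^\pi_0\|+d,$$
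so $\|X^\pi_0\|\le2\kappa\sqrt d$. Apply Lemma 10 in $L^2$ to $\tilde X-X^\pi$, with
$$D_s(v,v')=b\big(X^\pi_s+v,\operatorname{law}(X^\pi_{[s]}+v')\big)-b(X^\pi_s,\pi).$$
Its hypotheses hold as in the proof of Lemma 1. The remainder is the integral of $b(\tilde X_s,\nu_{[s]})-b(\tilde X_s,\tilde\nu_{[s]})$, which is $\lesssim\eta$ by (B.4).

By Lemma 11, the output $X^{K,0}_T$ is within $\lesssim s_{K+1}=\eta$ of $X_T$. Combine these bounds and average over $U$, using convexity of $\mathcal W_2^2$. We obtain
$$\mathcal W_2(\hat\pi,\pi)\le2\kappa\sqrt d\,e^{-T/4}+\Lambda\sqrt d\,M^{-K},\qquad\Lambda=(\kappa T)^{C(K)}.$$
With $n=\sqrt d/\varepsilon$, choose $T=\lceil4\log(4\kappa n)\rceil$ and $M=\lceil(2\Lambda n)^{1/K}\rceil$. The error is then at most $\varepsilon$, and $M^K\lesssim n$.

**Evaluations for $k=K/2$.** By Corollary 4, the blocks cost
$$\lesssim\sum_{m\le k}N_mM^{2m+4}+N_{k+1}M^{2k+4}\lesssim M^{3K/2+5}.$$
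Each level $l>k$ moves at most $3N_l$ particles through $(T/\theta)M^l$ steps. At any time, each weight is supported on at most $M^k$ particles. This level therefore costs $\lesssim M^{K+1+k}$. The total is $\lesssim n^{3/2+5/K}$.

**Points for $k=0$.** Level $l$ uses $\lesssim N_lM^l=M^{K+1}$ distinct first arguments. In lagged mode, second arguments occur only at multiples of $\theta$, so there are $\lesssim N_1=M^K$ of them. The total is $\lesssim n^{1+1/K}$.

Finally, take an even $K\ge10/\delta$. Each fixed power of $T$ is $O((\kappa n)^{\delta/2})$. Undoing the rescaling proves both theorems. ∎

## Appendix C. Proof of the Lower Bound

We construct a Lipschitz function whose mean remains uncertain within a hidden subspace. After $Q$ queries, the output then has too much variance in that subspace, and the algorithm has seen too little of it to compensate.

In this appendix, $c$ and $C$ denote universal constants. Let $p=2\lfloor d/4\rfloor$. By decreasing the constant in Theorem 8, we may assume that $p$ is large and $1\le Q\le\sqrt p$.

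### C.1 The Random Kernel

For $u\in\mathbb R^p$, let
$$\phi(u)=\frac{(u,\sqrt p)}{\sqrt{|u|^2+p}}\in\mathbb R^{p+1}.$$
This is a unit vector, and $\phi$ is $p^{-1/2}$-Lipschitz. For a standard Gaussian $\xi\in\mathbb R^p$, symmetry gives
$$\Sigma:=\mathbb E\,\phi(\xi)\phi(\xi)^{\mathsf T}=\operatorname{diag}(aI_p,\,1-pa).$$
By Cauchy–Schwarz,
$$pa=\mathbb E\frac{|\xi|^2}{|\xi|^2+p}\ge\frac{p^2}{\mathbb E[|\xi|^2(|\xi|^2+p)]}\ge\frac14.$$

In the Euclidean space $\mathcal H=\mathbb R\oplus\mathbb R^{(p+1)\times(p+1)}$, define
$$\psi(u)=\big(1,\ \phi(u)\phi(u)^{\mathsf T}-\Sigma\big),\qquad \mathbf e_0=\mathbb E\psi(\xi)=(1,0).$$

**Lemma 14.** *For any $u_1,\dots,u_Q$, the squared distance from $\mathbf e_0$ to $\operatorname{span}\{\psi(u_i)\}$ is at least $1/(129Q)$.*

**Proof.** Take real coefficients $\gamma_i$ with sum $t$, and let $A=\sum_i\gamma_i\phi(u_i)\phi(u_i)^{\mathsf T}$. Let $\Pi$ project onto the span of the $\phi(u_i)$ and the last basis vector of $\mathbb R^{p+1}$. Its rank is at most $Q+1$, and
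$$\operatorname{tr}(\Pi A)=t,\qquad\operatorname{tr}(\Pi\Sigma)\le1-(p-Q)a\le\tfrac78.$$
Hence $|A-t\Sigma|\ge|t|/(8\sqrt{Q+1})$. It follows that
$$\Big|\mathbf e_0-\sum_i\gamma_i\psi(u_i)\Big|^2\ge(1-t)^2+\frac{t^2}{64(Q+1)}\ge\frac1{64Q+65}.\qquad∎$$

Let $\Gamma:\mathcal H\to\mathbb R^p$ have i.i.d. standard Gaussian entries. Let $P$ be an independent, uniformly random orthogonal projection of rank $p/2$. Set
$$g(u)=P\Gamma\psi(u).$$

A union bound over nets of three unit spheres shows that, with high probability, $|\Gamma(0,vv'^{\mathsf T})|\le C\sqrt p$ for all unit vectors $v,v'$. So there is a universal $C_0\ge1$ such that, with probability at least $0.99$, $g$ is $C_0$-Lipschitz and $|g(0)|\le C_0\sqrt p$.

Put $\lambda'=\lambda/C_0$. Write $y=(u,v,y')\in\mathbb R^p\times\mathbb R^p\times\mathbb R^{d-2p}$, and define
$$G(y)=(0,\lambda'g(u),0).$$
On the event above, this is an admissible kernel. The first block of (MV) is a standard Ornstein–Uhlenbeck process, so
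$$\pi=\mathcal N\big((0,\lambda'P\Gamma\mathbf e_0,0),\,I_d\big).$$

### C.2 What the Queries Reveal

The algorithm learns $g$ at no more than $Q$ points $u_i$. On inadmissible kernels we enforce this by stopping it. We may assume that there are exactly $Q$ points and that the $\psi(u_i)$ are linearly independent, since a dependent query has a known answer and can be replaced.

Gram–Schmidt produces orthonormal vectors $\mathbf e_1,\dots,\mathbf e_Q$. The answers are equivalent to $y_i=P\Gamma\mathbf e_i$, and each $\mathbf e_i$ is determined by the earlier answers and the algorithm's randomness.

By Gaussian rotation invariance, applied successively, the $y_i$ are i.i.d. $\mathcal N(0,P)$ given $P$ and that randomness. Moreover, $\Gamma$ remains conditionally standard Gaussian on the orthogonal complement of the $\mathbf e_i$.

Let $\mathcal T$ be generated by the answers and the algorithm's randomness. Let $z$ be the second block of the output minus $\lambda'P\Gamma\mathbf e_0$. Decomposing $\mathbf e_0$ along the span of the $\mathbf e_i$ and using Lemma 14, we can write
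$$z=w-sP\zeta,\qquad\frac{\lambda'^2}{129Q}\le s^2\le1. \tag{C.1}$$
Here $w$ and $s$ are $\mathcal T$-measurable, and $\zeta$ is a standard Gaussian vector independent of $(P,\mathcal T)$.

The joint law of $(P,y_1,\dots,y_Q)$ is rotation invariant. Given $\mathcal T$, the range of $P$ is therefore uniform among the subspaces of dimension $p/2$ containing $E=\operatorname{span}\{y_i\}$.

### C.3 A Test That the Output Fails

Let $w_\perp$ be the component of $w$ orthogonal to $E$. If it is nonzero, then given $\mathcal T$ the ratio $|Pw_\perp|^2/|w_\perp|^2$ has a beta distribution with mean $(p/2-Q)/(p-Q)$ and variance $O(1/p)$. The component of $w$ in $E$ only adds to $|Pw|^2$.

Since $Q\le\sqrt p$, Chebyshev's inequality shows that the following hold together with probability at least $0.97$:
$$|Pw|^2-|(I-P)w|^2\ge-\frac{C|w|^2}{\sqrt p},\qquad\frac p4\le|P\zeta|^2\le p,\qquad|\langle Pw,\zeta\rangle|\le C|w|.$$
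Consider the $2$-Lipschitz function
$$F(z)=\big||Pz|-\sqrt{p/2}\big|+\big||(I-P)z|-\sqrt{p/2}\big|.$$
On the event above there are two cases.

- If $|w|\ge4\sqrt p$, then $|z|\ge3\sqrt p$, so $F(z)\ge\sqrt p$.
- If $|w|<4\sqrt p$, then $|Pz|+|(I-P)z|\le8\sqrt p$. Also, (C.1) gives $|Pz|^2-|(I-P)z|^2\ge s^2p/4-C\sqrt p$. Hence $F(z)\ge s^2\sqrt p/32-C$.

In both cases,
$$F(z)\ge L:=c\lambda^2\sqrt d/Q-C.$$
Averaging over the random kernel, we find an admissible kernel for which $F(z)\ge L$ with probability at least $0.9$ over the algorithm's randomness.

For an exact sample from $\pi$, the vector $z$ is standard Gaussian, and $\mathbb EF(z)\le3$. For this kernel, whenever $L>0$,
$$\mathcal W_2(\hat\pi,\pi)\ge\frac{0.9L-3}{2},\qquad\mathsf{TV}(\hat\pi,\pi)\ge0.9-\frac3L.$$
Thus $\mathcal W_2(\hat\pi,\pi)\le\varepsilon$ forces $L\le C(1+\varepsilon)$, and $\mathsf{TV}(\hat\pi,\pi)\le1/2$ forces $L\le8$. Rearranging proves both parts of Theorem 8. ∎
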